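# RELAY: An Example Where Value Function Inconsistency Exponentially Reduces the Query Cost of Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning usually fits a Gaussian dynamics model by gradient descent on the negative log-likelihood. VIPO (Chen et al., 2025) adds a penalty on the gap between the model's value function and a temporal-difference critic. It lowers prediction error by about 30% in experiments, yet its error bound is best with the penalty switched off. We show how large the benefit can be once optimization is taken into account.

We construct RELAY, a realizable family of Gaussian dynamics whose dimension and effective horizon are of order $d$. On RELAY, VIPO's surrogate gradient reaches total variation error $o(1)$ with polynomially many samples and steps. This holds for any fixed penalty weight in $(0,1]$, with exact model values and a critic from the value class that the models induce. In the statistical query model with tolerance $e^{-d/100}$, likelihood training of any architecture with a Gaussian output can be held at error $1-o(1)$ for $e^{d/100}$ queries.

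With $k\le d$ critic target updates, VIPO's error is at most $1-k/d+o(1)$. In the same query model, no $k$ rounds of auxiliary regression on the state do better. Finally, if continuous LWE is hard, every polynomial-time learner that ignores the rewards has error $1-o(1)$.

## 1 Introduction

Offline reinforcement learning (RL) works from a fixed collection of transitions. Model-based methods use these transitions to fit a simulator and then plan inside it, so the simulator's accuracy is a central concern. The standard choice is a network with a Gaussian output, trained by gradient descent on the negative log-likelihood (NLL).

Chen et al. (2025) propose using the dataset a second time. Their algorithm, VIPO, learns the behavior policy's value function by temporal-difference (TD) regression and penalizes models whose value function disagrees with it. They report about 30% lower prediction error, with penalty weights as small as $10^{-6}$ or $10^{-9}$.

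Their theory does not explain this gain. It bounds the error of an exact minimizer under realizability, and the bound increases with the penalty weight. Exact maximum likelihood already has strong guarantees under realizability (Wang et al., 2024). It is therefore unclear whether a scalar value function, computed from the same data, can add much to a correctly specified likelihood.

In this paper, we show that it can move the total variation error from nearly one to nearly zero. The gain is computational. In our environment, RELAY, the likelihood is exponentially flat around a random initialization in all but one block of parameters. The value inconsistency has an inverse-polynomial slope in every block, so even a small weight decides the outcome. We establish three results on this environment.

First, VIPO's critic and surrogate gradient learn the whole model in polynomially many steps. On the same dataset, the same run without the penalty fails (Theorem 4.4 and Corollary 4.5).

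Second, the failure persists for every architecture with a Gaussian output in the statistical query model. Our lower bound also allows regression heads on the state, with arbitrary targets that are refreshed $k$ times. The best achievable error is then $1-k/d\pm o(1)$, and VIPO attains it (Theorem 5.1).

Third, under a standard lattice assumption, no efficient algorithm of any kind learns these dynamics without the rewards (Theorem 5.3). Chen et al. suggest that fuller use of the data can matter more than a costlier architecture. RELAY is a case where this is provable.

## 2 Related Work

**Value-aware model learning.** Farahmand et al. (2017) and Grimm et al. (2020) train models to preserve values. Dann et al. (2026) compare policy-aware objectives with maximum likelihood in terms of value gaps. Letcher et al. (2026) study the recovery of a world model from Q-values. Our separation concerns the distributional error of a well-specified model, with values learned from the same data. We know of no earlier separation of this kind.

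**Limits of gradient-based learning.** Statistical queries are due to Kearns (1998). Shamir (2018) showed that high-frequency ridge functions give exponentially uninformative gradients, and we use the same kind of near-orthogonality argument. It is also known that transforming the label or changing the loss can expose a hidden direction (Chen and Meka, 2020; Damian et al., 2024; Joshi et al., 2024). These are the closest results, and we borrow that mechanism within each layer of RELAY.

In those works, the useful transformation does not depend on the hidden parameter. Here, a useful target for one layer depends on the secret of the next, and the Bellman recursion has to construct it. Masking one secret with another appears in the masked parity problem of Kasiviswanathan et al. (2011), and sequential discovery of features appears in Abbe et al. (2022). Tracking overlaps on the sphere follows Ben Arous et al. (2021).

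**Cryptographic hardness in RL.** Golowich et al. (2024) and Rohatgi and Foster (2025) prove cryptographic lower bounds for reward-free exploration. The latter use a hybrid argument with continuous LWE (Bruna et al., 2021), which Song et al. (2021) had applied to periodic neurons. Our problem involves no exploration. The transitions are fixed, and attaching rewards to them changes the complexity of learning their law.

## 3 Preliminaries

### 3.1 Offline Model Learning

We use the setting of Chen et al. (2025). The dataset contains $N$ i.i.d. tuples $(s,a,r,s')$. The pair $(s,a)$ follows the discounted occupancy $d_\mu$ of a behavior policy $\mu$ started from $\rho_0$, and $(r,s')\sim P_w(\cdot\mid s,a)$. The true model $P_w$ belongs to a known class $\{P_\theta\}_{\theta\in\Theta}$. The model learning error is
$$
\mathcal E(\hat P)=\mathbb E_{d_\mu}\,\mathrm{TV}\big(\hat P(\cdot\mid s,a),P_w(\cdot\mid s,a)\big).
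$$
We write $\mathcal T_\theta$ for the Bellman operator of $\mu$ in $P_\theta$, with discount $\gamma$.

### 3.2 Value Function Inconsistency

VIPO fits a critic $V_v$ against a frozen target $V_{\bar v}$. Its critic loss and likelihood loss are
$$
\mathcal L_{V_d}(v)=\mathbb E\big(r+\gamma V_{\bar v}(s')-V_v(s)\big)^2,
\qquad
\mathcal L_{\rm ori}(\theta)=-\mathbb E\log P_\theta(r,s'\mid s,a).
$$
Given the fitted critic $V_d$ and the model's value function $V_m$, it follows the surrogate gradient
$$
\nabla^{\rm surr}=\nabla\mathcal L_{\rm ori}-2\lambda\,\mathbb E_{(s,a)}\mathbb E_{(r,s')\sim P_\theta}\Big[(V_d-V_m)(s)\,\big(r+\gamma V_m(s')\big)\nabla\log P_\theta(r,s'\mid s,a)\Big].\tag{1}
$$
Expectations over data are population expectations unless we specify dataset averages.

Throughout, $c,C>0$ are absolute constants that may change between lines, $d$ is sufficiently large, and $o(1)$ refers to $d\to\infty$. A standard complex Gaussian has $\mathbb E|y|^2=1$.

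## 4 Our Construction

### 4.1 The RELAY Environment

Set
$$
\gamma=1-\frac1d,\qquad \omega=6\sqrt d,\qquad f(z)=-\omega z+\frac{\sin((3\omega+1)z)}{3\sqrt d}.
$$
A state is $s=(j,x,y)\in\{0,\dots,d-1\}\times\mathbb R^d\times\mathbb C$, and we call $j$ its layer. The behavior policy draws $a\sim\mathcal N(0,I_d)$. A parameter $\theta=(\theta_0,\dots,\theta_{d-1})\in\Theta$ consists of $d$ unit vectors in $\mathbb R^d$.

Every model sets $j'=j-1\bmod d$ and $x'=a$. Let $\zeta$ and $\xi$ be independent standard real and complex Gaussians. In layers $j\ge1$,
$$
r=\zeta,\qquad y'=\sqrt\gamma\,e^{i\alpha_\theta}y+\frac{\xi}{\sqrt d},\qquad \alpha_\theta=f(\theta_j\cdot x)+\omega\,\theta_{j-1}\cdot a.\tag{2}
$$
In layer $0$,
$$
r=\cos\big(3\arg y+3f(\theta_0\cdot x)\big)+\zeta,\qquad y'=\xi.
$$
Thus $(r,y')$ is Gaussian given $(s,a)$, and mean rewards lie in $[-1,1]$.

Under $\rho_0$, the layer is uniform and $x,y$ are independent standard Gaussians. Given $(j,x,a)$, the variable $y'$ is again standard Gaussian. Hence $\rho_0$ is stationary, and $d_\mu=\rho_0\otimes\mu$ for every model.

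The phase of $y$ is relayed toward the reward. Each step removes the previous mask $\omega\theta_j\cdot x$, adds a small ripple, and applies a new mask. The ripple produces a low frequency in the third power of $e^{if}$, but not in the first two.

To make this precise, let $F_n=e^{inf}$. For standard normals $Z,Z'$ with correlation $m$, define
$$
R_n(m)=\mathbb E\,F_n(Z)\overline{F_n(Z')},\qquad K(m)=\mathbb E\,e^{3i\omega Z}F_3(Z').
$$
Both are real because $f$ is odd.

**Proposition 4.1.** *The functions $K,R_1,R_2,R_3$ are smooth on $[-1,1]$, and the following hold.*

*(a) For $n\in\{1,2,3\}$, we have $|R_n|\le1$, $|R_n'|\le Cd$ and $|R_n''|\le Cd^2$. Also, $R_n,R_n'\ge0$ on $[0,1]$.*

*(b) For $n\in\{1,2\}$ and $m\le1/2$, we have $|R_n(m)|+|R_n'(m)|\le e^{-d}$.*

*(c) For $m\ge-1/2$, we have $R_3'(m)\ge c/d$.*

### 4.2 Value Function Learning

Let $Uh(y)=\mathbb E\,h(\sqrt\gamma y+\xi/\sqrt d)$. Put $h_0(y)=(y/|y|)^3$, $h_j=U^jh_0$ and $\kappa=K(1)$. Define
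$$
V_\theta(j,x,y)=(\gamma\kappa)^j\operatorname{Re}\big[h_j(y)F_3(\theta_j\cdot x)\big],
\qquad
p_j=\frac{(\gamma\kappa)^{2j}\,\mathbb E|h_j(y)|^2}{d}.
$$

**Proposition 4.2.** *On layer $j$, we have $\mathcal T_\theta V_v=A_j(\theta,v)V_\theta$, where $A_0=1$ and $A_j=K(\theta_{j-1}\cdot v_{j-1})/\kappa$ for $j\ge1$. In particular, $V_\theta$ is the value function of $\mu$ in $P_\theta$. Moreover, $\kappa\ge1-1/(2d)$ and $c/d\le p_j\le1/d$.*

We take $\{V_v:v\in\Theta\}$ as the critic class. It is the value class induced by the models, so it contains no additional prior knowledge about $w$.

### 4.3 Model Gradient

Gradients are taken on the product of spheres $\Theta$. Write $m_j=\theta_j\cdot w_j$.

**Proposition 4.3.** *With $V_d=V_v$ and $V_m=V_\theta$ in (1),*
$$
\mathcal L_{V_d}(v)=\mathrm{const}-\sum_jp_jA_j(w,\bar v)R_3(v_j\cdot w_j),\tag{3}
$$
$$
\mathcal L_{\rm ori}(\theta)=\mathrm{const}-\frac{p_0}2R_3(m_0)-2\gamma\sum_{j\ge1}R_1(m_j)e^{-\omega^2(1-m_{j-1})},\tag{4}
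$$
$$
\nabla^{\rm surr}=\nabla\mathcal L_{\rm ori}(\theta)-\lambda\nabla_\theta\sum_jp_jR_3(\theta_j\cdot v_j).\tag{5}
$$

The transition likelihood involves the flat function $R_1$, whereas the critic and the penalty involve $R_3$. Once the target is accurate in layer $j-1$, we have $A_j\approx1$ and the critic can learn layer $j$. Target error only rescales this signal, so it does not accumulate across layers.

### 4.4 Algorithm and Guarantee

A *step* projects each block of a gradient onto its tangent space, subtracts $\eta=d^{-2}$ times the result, and normalizes the block.

**Algorithm 1 (VIPO with $k$ target updates).**

1. Draw $v^{\rm init},\theta^{\rm init}$ uniformly from $\Theta$, and set $\bar v=v^{\rm init}$.
2. Repeat $k$ times: take $T$ steps on $\mathcal L_{V_d}$ from $v^{\rm init}$, and let $\bar v$ be the result.
3. From $\theta^{\rm init}$, take $T$ steps with (1), using $V_d=V_{\bar v}$ and the current model's value $V_m=V_\theta$. Return the final model $\hat P$.

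This version of VIPO uses hard target updates in place of a moving average. It evaluates $V_m$ and the inner expectation in (1) exactly, which requires no knowledge of $w$.

**Theorem 4.4 (Model learning error).** *Let $w\in\Theta$, $1\le k\le d$ and $e^{-d/2}\le\lambda\le1$. Suppose each block of each gradient in Algorithm 1 has an arbitrary error of norm at most $\tau$. With probability at least $1-4de^{-d/18}$ over the initialization,*
$$
\mathcal E(\hat P)\le
\underbrace{1-\frac kd}_{\text{unreached layers}}
+\underbrace{\frac{Cd^6\tau}{\lambda}}_{\text{gradient error}}
+\underbrace{Cd^6e^{-c\lambda T/d^4}}_{\text{optimization error}}.
$$

A smaller weight costs only proportionally more steps and precision. Ordinary sampling error meets the hypothesis, which gives a direct comparison with the unpenalized method.

**Corollary 4.5.** *There is an absolute constant $C_0$ with the following property. Run Algorithm 1 with $k=d$ and $T=d^5$, computing all gradients as averages over one dataset of size $N\ge d^{C_0}$. Uniformly in $w$,*
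$$
\mathbb E\,\mathcal E(\hat P)=
\begin{cases}
o(1)&\text{for each fixed }\lambda\in(0,1],\\
1-o(1)&\text{for }\lambda=0.
\end{cases}
$$

## 5 Lower Bounds

### 5.1 Gaussian Likelihoods and Auxiliary Targets

We next allow the baseline to change its architecture and optimizer. A statistical query is a real function $q$ of a transition. An oracle with tolerance $\tau$ returns its expectation up to error $\tau\|q\|$. Here $\|q\|$ is the $L^2$ norm when $j$ is uniform and $x,y,a,r,y'$ are independent standard Gaussians.

A *learner with $k$ target updates* is computationally unrestricted and may adaptively ask two kinds of square-integrable query.

* **Likelihood queries** are polynomials of degree at most two in $(\operatorname{Re}y',\operatorname{Im}y')$, with arbitrary functions of $(s,a,r)$ as coefficients.
* **Regression queries** are products $g(s)\psi(r,s')$, where $g$ is arbitrary and $\psi$ is a declared target. At up to $k$ times of its choice, the learner declares a list of arbitrary square-integrable targets, based on all earlier answers.

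Likelihood queries include the NLL and all its parameter derivatives for any network with a Gaussian output, including a learned full covariance. Regression queries add squared-loss training of any network on the state.

**Theorem 5.1 (One layer per target update).** *Let $w$ be uniform on $\Theta$, let $0\le k\le d$, and let $\tau\ge e^{-d/100}$. Consider a learner with $k$ target updates that uses at most $e^{d/100}$ queries and targets in total, and outputs any model $\hat P$. There is an oracle with tolerance $\tau$ for which*
$$
\mathbb E\,\mathcal E(\hat P)\ge1-\frac kd-Cd^{-1/4}.
$$
*Conversely, for $k\ge1$ and fixed $\lambda\in(0,1]$, Algorithm 1 with $T=d^5$ is such a learner. It uses polynomially many queries and has expected error at most $1-k/d+o(1)$ against every oracle with tolerance $d^{-C}$.*

Taking $k=0$ gives the exponential separation from Gaussian likelihood training. For general $k$, VIPO's single Bellman target per round is as good, up to $o(1)$, as exponentially many targets designed by the learner.

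**Remark.** Regression heads read only the state, as VIPO's critic does. The restriction matters because the action reveals $x'$. One can instead let the environment draw $x'$ and give the agent a single action. The law of $(s,r,s')$ is unchanged, as is the error of any model that keeps the known law of $x'$. The model is then Gaussian conditionally on $x'$, and the heads read its entire input. In this form, the case $k=1$ shows that regression on a fixed list of label transformations cannot replace bootstrapping.

### 5.2 Learning Without Rewards

Our last bound allows unrestricted access to individual samples.

**Assumption 5.2 (Continuous LWE).** Let $u$ be a hidden uniform unit vector, and let $\beta=d^{-b}$ for any fixed integer $b\ge1$. Consider samples $(a,z)$ with $a\sim\mathcal N(0,I_d)$ and $z=\omega u\cdot a+\mathcal N(0,\beta^2)\bmod2\pi$. No polynomial-time algorithm distinguishes them, with non-negligible advantage, from samples in which $z$ is independent and uniform.

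In the normalization of Bruna et al. (2021), the frequency is $\omega/\sqrt{2\pi}>2\sqrt d$. They show that an efficient distinguisher at frequency at least $2\sqrt d$, with polynomial ratio of frequency to noise, gives an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

**Theorem 5.3 (Rewards are computationally necessary).** *Suppose Assumption 5.2 holds and $w$ is uniform on $\Theta$. Consider a polynomial-time learner whose output $\hat P$ can be sampled in polynomial time.*

*(a) If the rewards are removed from its dataset, then $\mathbb E\,\mathcal E(\hat P)=1-o(1)$.*

*(b) If instead the transitions starting in one efficiently computable layer $j_0=j_0(d)$ are erased, then $\mathbb E\,\mathcal E(\hat P)\ge1-j_0/d-o(1)$.*

Part (a) covers diffusion models, transformers, and any other efficient method trained on $(s,a,s')$. The obstacle is computational. The class has a $1/d$-net in total variation of size $e^{O(d^2\log d)}$, so exhaustive minimum-distance estimation (Devroye and Lugosi, 2001) attains error $o(1)$ from $d^3$ transitions without rewards.

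Part (b) shows that the data must connect a layer to the reward. Erasing one layer, a $1/d$ fraction of the data, makes all earlier layers of the relay hard to learn even though they remain fully covered.

## 6 Conclusion

On RELAY, value function inconsistency makes the difference between learning almost all of a well-specified Gaussian model and learning almost none of it. The critic passes an optimization signal backward from the reward, and the penalty transfers it to the dynamics. Among learners that use Gaussian likelihood queries and regression on the state, VIPO does this with an asymptotically optimal number of target updates.

# Appendix

## A Proof of the Theorems

We use the spherical cap bound $\Pr(u\cdot u'\ge t)\le e^{-dt^2/2}$, for a uniform unit vector $u$, a fixed unit vector $u'$, and $t\ge0$.

Two complex Gaussians with variance $1/d$ and means at distance $t$ are within $\sqrt d\,t$ in total variation. Since $|f'|\le2\omega$, it follows that
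$$
\mathbb E\big[\mathrm{TV}(P_\theta,P_{\theta'})\mid\text{layer }j\big]\le Cd\big(\|\theta_j-\theta_j'\|+\|\theta_{j-1}-\theta_{j-1}'\|\big).\tag{6}
$$
For $j=0$, comparing the reward means gives the same bound without the second term.

We also need three auxiliary propositions, proved in Appendix B.

**Proposition A.1.** *Let $u_\star,u_0$ be unit vectors with $u_0\cdot u_\star\ge-1/2$. Let $u_{t+1}$ be the normalization of*
$$
u_t+\eta\big[b_t\big(u_\star-(u_t\cdot u_\star)u_t\big)+e_t\big],
$$
*where $e_t\perp u_t$ and $\|e_t\|\le\varepsilon\le b/4$. Suppose $0<b\le b_t\le1/\eta$ whenever $u_t\cdot u_\star\ge-1/2$. Then $\|u_T-u_\star\|\le3e^{-\eta bT/4}+4\varepsilon/b$.*

Call a layer $j\ge1$ *scrambled* if the angle in (2) is replaced by a fresh uniform angle. Write $\mathbb E^w_j$ and $\mathbb E^0_j$ for expectations in the true and scrambled layer. Write $\|\cdot\|_j$ for the query norm conditional on layer $j$, and put $\chi=2e^{-d/16}$.

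**Proposition A.2.** *Let $j\ge1$.*

*(a) For a fixed likelihood query $q$, fixed $w_{j-1}$ and uniform $w_j$,*
$$
\mathbb E_{w_j}\big|\mathbb E^w_jq-\mathbb E^0_jq\big|^2\le4\chi\|q\|_j^2.
$$
*(b) For a fixed target $\psi$, fixed $w_j$ and uniform $w_{j-1}$,*
$$
\mathbb E_{w_{j-1}}\big\|\mathbb E^w_j[\psi\mid s]-\mathbb E^0_j[\psi\mid s]\big\|_j^2\le\chi\|\psi\|_j^2.
$$

**Proposition A.3.** *At a fresh pair $(s,a)$ in layer $j\ge1$, draw $\hat y'$ from a model $\hat P$ and, independently, $y'$ from $P_\theta$. Call the event $|\hat y'-y'|\le d^{-1/4}$ a hit.*

*(a) Given the models and $(s,a)$, a hit has probability at least $1-\mathrm{TV}(\hat P,P_\theta)-e^{-\sqrt d/2}$.*

*(b) If $\theta_j$ is uniform and independent of $(\hat P,\theta_{j-1})$, a hit has overall probability at most $Cd^{-1/4}$. The same bound holds if $y'$ comes from a scrambled layer.*

**Proof of Theorem 4.4.** With the stated probability, every block of both initializations has inner product in $[-1/3,1/3]$ with the corresponding block of $w$. Work on this event. Let $\Delta=\tau/\lambda+e^{-c\lambda T/d^4}$, with $c$ small enough. We may assume $\Delta\le d^{-6}$, since otherwise the bound is trivial.

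*The critic.* We claim that after round $t$,
$$
\|\bar v_j-w_j\|\le Cd^2\Delta\qquad\text{for all }j<t.\tag{7}
$$
Consider a block $j<t$ during round $t$. If $j=0$, then $A_j=1$. Otherwise, the induction hypothesis applies to the frozen block $\bar v_{j-1}$. Since $F_3$ is $6\omega$-Lipschitz,
$$
|A_j(w,\bar v)-1|\le6\omega\|\bar v_{j-1}-w_{j-1}\|/\kappa\le1/2.
$$
By (3), the block follows Proposition A.1 with coefficient $p_jA_jR_3'(v_j\cdot w_j)$ and error at most $\tau$. By Propositions 4.1 and 4.2, this coefficient lies in $[c/d^2,C]$ whenever $v_j\cdot w_j\ge-1/2$. The final distance is therefore at most $3e^{-cT/d^4}+Cd^2\tau$. This proves (7), with a constant independent of $t$.

*The model.* Fix $j<k$. By (4),
$$
-\frac{\partial\mathcal L_{\rm ori}}{\partial m_j}
=2\gamma R_1'(m_j)e^{-\omega^2(1-m_{j-1})}
+2\gamma\omega^2R_1(m_{j+1})e^{-\omega^2(1-m_j)}.\tag{8}
$$
For $j=0$, the first term is replaced by $p_0R_3'(m_0)/2$. For $j=d-1$, the second term is absent.

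Proposition 4.1 gives $R_1,R_1'\ge-e^{-d}$ on all of $[-1,1]$. So (8) lies in $[-Cde^{-d},Cd]$ whenever $m_j\ge-1/2$, regardless of the other blocks.

By (5), the penalty contributes
$$
\lambda p_jR_3'(\theta_j\cdot\bar v_j)\big(\bar v_j-(\theta_j\cdot\bar v_j)\theta_j\big)
$$
to the negative gradient. By Proposition 4.1(a) and (7), replacing $\bar v_j$ with $w_j$ changes this vector by at most $C\lambda d^3\Delta$. Hence $\theta_j$ follows Proposition A.1 with error at most $C\lambda d^3\Delta$ and coefficient
$$
-\partial_{m_j}\mathcal L_{\rm ori}+\lambda p_jR_3'(m_j)\in[c\lambda/d^2,\,Cd]
\qquad\text{when }m_j\ge-1/2.
$$
The lower bound uses $\lambda\ge e^{-d/2}$. The proposition applies because $\Delta\le d^{-6}$, and it gives $\|\theta_j-w_j\|\le Cd^5\Delta$.

By (6), each of the layers $0,\dots,k-1$ has error at most $Cd^6\Delta$. The other layers have total mass $1-k/d$. ∎

**Proof of Corollary 4.5.** We use the bracketing maximal inequality for Lipschitz classes (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Suppose $G_u(X)$ is bounded by $M(X)$ and is $M(X)$-Lipschitz in a parameter $u$, which ranges over a subset of $\mathbb R^p$ of diameter $D$. Then the largest deviation of an empirical mean from its expectation has mean at most
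$$
C\|M\|_2\sqrt{p\log(2+D)/N}.
$$

Apply this to each coordinate of the per-sample gradients, with $u=(\theta,v,\bar v)$. By (2) and formula (10) below, we may take $M$ to be $d^C$ times a fixed polynomial in $\|x\|,\|a\|,|y|,|r|,|y'|$. For large $C_0$, Markov's inequality shows that all gradients have error at most $\tau=d^{-7}$, uniformly in $u$, with probability at least $1-1/d$. Theorem 4.4 now gives the claim for $\lambda>0$.

Let $\lambda=0$ and $j\ge1$, and work on the same sampling and initialization events. While $m_j\le1/2$, expression (8) has magnitude at most $3e^{-d}$. The block thus moves by at most $T\eta(\tau+3e^{-d})\le2d^{-4}$ in total, so it never leaves this region.

By (6), the output is within $Cd^{-3}$ of $P_{\theta^{\rm init}}$ on each layer $j\ge2$. Apply Proposition A.3 with $\theta=\theta^{\rm init}$ and with $P_w$ as the predicting model. It shows that the expected error of $P_{\theta^{\rm init}}$ on each such layer is $1-o(1)$. ∎

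**Proof of Theorem 5.1.** Condition on the learner's random seed. Say that the learner is in stage $t$ after its $t$-th target update, starting from stage $0$. Define an *ideal run* by answering every stage-$t$ query with its exact expectation when all layers $j>t$ are scrambled.

These answers depend only on $w_0,\dots,w_t$. By induction, so do the queries asked in stage $t$. A target available in stage $t$ was chosen from the answers of earlier stages, so it depends only on $w_0,\dots,w_{t-1}$.

Consequently, for $j>t$, each stage-$t$ likelihood query is independent of $w_j$, and each available target is independent of $(w_{j-1},w_j)$. Apply Proposition A.2, Markov's inequality, and a union bound over layers, queries and targets. Except with probability
$$
4d\,e^{d/100}\chi/\tau^2\le8de^{-d/32},
$$
all these queries, targets and layers satisfy
$$
|\mathbb E_j^wq-\mathbb E_j^0q|\le\tau\|q\|_j,
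\qquad
\big\|\mathbb E_j^w[\psi\mid s]-\mathbb E_j^0[\psi\mid s]\big\|_j\le\tau\|\psi\|_j.
$$
For a regression query $q=g\psi$, we have $\|q\|_j=\|g\|_j\|\psi\|_j$. By Cauchy–Schwarz, the second inequality implies the first for this query too. Averaging over layers shows that every ideal answer has error at most $\tau\|q\|$.

Let the oracle give the ideal answer when it is within tolerance, and the exact answer otherwise. Outside the exceptional event, the actual and ideal runs agree.

The ideal output depends only on the blocks $w_j$ with $j\le k$. By Proposition A.3, its expected error in each layer $j>k$ is at least $1-Cd^{-1/4}$. These layers have mass at least $1-(k+1)/d$. Subtracting the exceptional probability proves the lower bound.

For the converse, each coordinate of the critic gradient is the sum of a function of $s$ and a regression query with target $r+\gamma V_{\bar v}(s')$. Each coordinate of (1) is a likelihood query, since its penalty term depends on the data only through $(s,a)$. There are $k$ targets and polynomially many queries, each of polynomial norm. Tolerance $d^{-C}$ therefore gives gradient error at most $d^{-7}$, and Theorem 4.4 applies. ∎

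**Proof of Theorem 5.3.** Without its reward, a layer-$0$ transition can be generated with no knowledge of $w$. So (a) follows from (b) with $j_0=0$.

For (b), we may assume $j_0<d-1$. For $j_0\le t\le d-1$, define experiment $t$ as follows. Draw $w$ and scramble the layers $j_0<j\le t$. Generate $N$ training transitions, erase those in layer $j_0$, and run the learner. Then draw one test transition. Accept if its layer exceeds $j_0$ and the learned model scores a hit on it.

Let $\pi_t$ be the acceptance probability. Proposition A.3 gives
$$
\pi_{j_0}\ge1-\frac{j_0+1}d-\mathbb E\,\mathcal E(\hat P)-o(1),
\qquad
\pi_{d-1}\le Cd^{-1/4}.
$$
If (b) fails, there is a constant $\delta>0$ with $\pi_{j_0}-\pi_{d-1}\ge\delta$ for infinitely many $d$.

We build a distinguisher. It chooses $t$ uniformly from $\{j_0,\dots,d-2\}$ and draws every block of $w$ except $w_t$. The block $w_t$ occurs only in layers $t$ and $t+1$, and layer $t$ is erased or scrambled. The distinguisher can therefore simulate everything needed in experiment $t$ except layer $t+1$.

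For each transition in that layer, including the test transition if needed, it takes a new challenge sample $(a,z)$ and uses the angle $f(w_{t+1}\cdot x)+z$. If $z$ is uniform, this is exactly experiment $t+1$. Otherwise it is experiment $t$ with $w_t=u$, except that these angles carry additional $\mathcal N(0,\beta^2)$ noise.

The noise changes the whole experiment by at most $C(N+1)\sqrt d\,\beta$ in total variation. Since $N$ is polynomial, we can choose $b$ to make this at most $d^{-2}$. Telescoping over $t$ gives advantage at least $\delta/d-d^{-2}$ for infinitely many $d$, contradicting Assumption 5.2. ∎

## B Proof of Propositions

**Proof of Proposition 4.1.** The Jacobi–Anger expansion gives
$$
F_n(z)=\sum_{l\in\mathbb Z}c_le^{i\nu_lz},
\qquad c_l=J_l\Big(\frac n{3\sqrt d}\Big),
\qquad \nu_l=l(3\omega+1)-n\omega.
$$
The Bessel bound $|J_l(t)|\le(t/2)^{|l|}/|l|!$ implies $\sum_l|c_l||\nu_l|^p\le C_p\omega^p$ for every fixed $p\ge0$. Taking Gaussian expectations,
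$$
R_n(m)=\sum_{l,l'}c_lc_{l'}\exp\Big(-\frac{1+m}4(\nu_l-\nu_{l'})^2-\frac{1-m}4(\nu_l+\nu_{l'})^2\Big).\tag{9}
$$
Each derivative in $m$ multiplies a term by $\nu_l\nu_{l'}$. This proves smoothness and the derivative bounds, and the same expansion proves smoothness of $K$.

By Mehler's formula, $R_n(m)=\sum_{p\ge0}|\hat F_n(p)|^2m^p$, where $\hat F_n(p)$ are the normalized Hermite coefficients. Thus $R_n$, $R_n'$ and $R_n''$ are nonnegative on $[0,1]$. Together with $|F_n|=1$, this proves (a).

For $n\in\{1,2\}$, we have
$$
|\nu_l+\nu_{l'}|=|(l+l')(3\omega+1)-2n\omega|\ge\omega-1.
$$
When $m\le1/2$, every exponent in (9) is therefore at most $-(\omega-1)^2/8\le-2d$. Hence $|R_n|+|R_n'|\le Cde^{-2d}$, which proves (b).

For $n=3$, we have $\nu_1=1$ and $|\nu_l|\ge3\omega$ for $l\ne1$. Also, $c_1=J_1(d^{-1/2})\ge1/(3\sqrt d)$. For $|m|\le1/2$, the term $l=l'=1$ contributes $c_1^2e^{m-1}\ge c/d$ to $R_3'$. Every other exponent is at most $-(\nu_l^2+\nu_{l'}^2)/4\le-2d$, so the other terms total at most $Cde^{-2d}$ in magnitude. Finally, $R_3'$ is nondecreasing on $[1/2,1]$. This proves (c). ∎

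**Proof of Proposition 4.2.** The Ornstein–Uhlenbeck operator $U$ is a self-adjoint contraction on Gaussian $L^2$ and commutes with rotations. Hence $h_j(e^{it}y)=e^{3it}h_j(y)$, and also $|h_j|\le1$. For $j\ge1$, equation (2) gives
$$
\mathbb E_{P_\theta}[r+\gamma V_v(s')\mid s,a]
=\frac{(\gamma\kappa)^j}{\kappa}\operatorname{Re}\Big[h_j(y)F_3(\theta_j\cdot x)\,e^{3i\omega\theta_{j-1}\cdot a}F_3(v_{j-1}\cdot a)\Big].\tag{10}
$$
Averaging over $a$ gives $A_jV_\theta$. For $j=0$, the left side equals $V_\theta(s)$, because $h_{d-1}$ has mean zero. Since $A_j(\theta,\theta)=1$, the function $V_\theta$ is the unique bounded fixed point of $\mathcal T_\theta$.

Next,
$$
\kappa=\mathbb E\cos\big(d^{-1/2}\sin((3\omega+1)Z)\big)\ge1-\frac1{2d}.
$$
Since $Uy^3=\gamma^{3/2}y^3$ and $\mathbb E|y|^6=6$,
$$
\|h_j\|_2\ge\frac{|\langle h_j,y^3\rangle|}{\sqrt6}=\frac{\gamma^{3j/2}\,\mathbb E|y|^3}{\sqrt6}\ge c.
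$$
Also $c\le(\gamma\kappa)^{2j}\le1$ for $j<d$, which gives the bounds on $p_j$. ∎

**Proof of Proposition 4.3.** Rotation invariance gives $\mathbb E\,h_j^2=0$. Therefore
$$
\mathbb E\big[V_\theta V_v\,\mathbf 1\{\text{layer }j\}\big]=\tfrac12p_jR_3(\theta_j\cdot v_j).\tag{11}
$$
In particular, $\mathbb EV_v^2$ does not depend on $v$. Expanding the square in $\mathcal L_{V_d}$ and using Proposition 4.2 gives (3).

Up to terms independent of $\theta$, the NLL in layer $0$ is $(r-V_\theta(s))^2/2$, which (11) evaluates. In layer $j\ge1$, it is $d\,|y'-\sqrt\gamma e^{i\alpha_\theta}y|^2$. This layer has mass $1/d$, so it contributes a constant plus
$$
\gamma\,\mathbb E|e^{i\alpha_w}-e^{i\alpha_\theta}|^2=2\gamma-2\gamma R_1(m_j)e^{-\omega^2(1-m_{j-1})}.
$$
This proves (4).

By the score-function identity, the penalty term in (1) is the gradient at $\theta'=\theta$ of
$$
-2\lambda\,\mathbb E\big[(V_v-V_\theta)\,\mathcal T_{\theta'}V_\theta\big]
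=-\lambda\sum_jp_jA_j(\theta',\theta)\big[R_3(\theta_j'\cdot v_j)-R_3(\theta_j'\cdot\theta_j)\big].
$$
A smooth function of $\theta_j'\cdot\theta_j$ has zero spherical gradient at $\theta_j'=\theta_j$. Only the factors $R_3(\theta_j'\cdot v_j)$ contribute, which proves (5). ∎

**Proof of Proposition A.1.** Let $\phi_t$ be the angle between $u_t$ and $u_\star$, and suppose $\phi_t\le2\pi/3$. Without $e_t$, the new angle is $\phi_t-\arctan(\eta b_t\sin\phi_t)\ge0$. We have $\arctan z\ge\pi z/4$ on $[0,1]$ and $\sin\phi\ge0.4\phi$ on $[0,2\pi/3]$. So this angle is at most $(1-\eta b/4)\phi_t$.

Normalization does not increase the length of a segment in the tangent hyperplane at $u_t$. Hence
$$
\phi_{t+1}\le(1-\eta b/4)\phi_t+\eta\varepsilon.
$$
Since $\varepsilon\le b/4$, the bound $\phi_t\le2\pi/3$ is preserved. Iterating proves the claim. ∎

**Proof of Proposition A.2.** Let $\Phi_u(x)$ be either $F_n(u\cdot x)$ with $n\in\{\pm1,\pm2\}$, or $e^{in\omega u\cdot x}$ with a nonzero integer $n$. These are unit vectors in Gaussian $L^2$. They satisfy $|\langle\Phi_u,\Phi_{u'}\rangle|\le e^{-d}$ whenever $u\cdot u'\le1/2$. In the first case, this is Proposition 4.1(b). In the second, the inner product is $e^{-n^2\omega^2(1-u\cdot u')}$.

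By the cap bound, the operator $\mathbb E_u[\Phi_u\Phi_u^*]$ has squared Hilbert–Schmidt norm
$$
\mathbb E_{u,u'}|\langle\Phi_u,\Phi_{u'}\rangle|^2\le e^{-2d}+e^{-d/8}\le\chi^2.
$$
Its operator norm is thus at most $\chi$. For every fixed $G$,
$$
\mathbb E_u\big|\mathbb E_x[G(x)\Phi_u(x)]\big|^2\le\chi\|G\|_2^2.\tag{12}
$$

Say that $h$ has order $n$ if $h(e^{it}y)=e^{int}h(y)$. For such a function,
$$
\mathbb E_j^w[h(y')\mid s,a]=F_n(w_j\cdot x)\,e^{in\omega w_{j-1}\cdot a}\,Uh(y).\tag{13}
$$
Scrambling leaves this unchanged if $n=0$ and makes it zero otherwise. The reward in layer $j$ is independent noise. We average it out of $q$ and $\psi$, which does not increase their norms.

(a) Expand $q$ in the orthonormal functions
$$
1,\quad |y'|^2-1,\quad y',\quad \overline{y'},\quad y'^2/\sqrt2,\quad \overline{y'}^{\,2}/\sqrt2.
$$
The first two have order zero. Denote the other four by $B_n$ according to their orders $n\in\{\pm1,\pm2\}$, and their coefficients by $q_n(x,y,a)$. By (13),
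$$
\mathbb E_j^wq-\mathbb E_j^0q=\sum_n\mathbb E_x[G_n(x)F_n(w_j\cdot x)],
\qquad
G_n(x)=\mathbb E_{y,a}\big[q_n\,e^{in\omega w_{j-1}\cdot a}\,UB_n(y)\big].
$$
The function $G_n$ does not depend on $w_j$, and $\|G_n\|_2\le\|q_n\|_2$. Applying Cauchy–Schwarz to the four terms and then (12) proves (a).

(b) Decompose $\psi=\sum_n\psi_n(a,y')$ orthogonally by order in $y'$. By (13),
$$
\mathbb E_j^w[\psi\mid s]-\mathbb E_j^0[\psi\mid s]
=\sum_{n\ne0}F_n(w_j\cdot x)\,\mathbb E_a\big[e^{in\omega w_{j-1}\cdot a}U\psi_n(a,y)\big].
$$
The series converges in $L^2$, because $(a,y')$ is standard Gaussian under both laws. Its terms have distinct orders in $y$, so they are orthogonal.

Now use $|F_n|=1$ and apply (12) in the variable $a$ for each fixed $y$. The expected squared norm is at most $\chi\sum_n\|U\psi_n\|_2^2\le\chi\|\psi\|_j^2$. ∎

**Proof of Proposition A.3.** (a) If $\hat P=P_\theta$, then $\hat y'-y'$ is a centered complex Gaussian with variance $2/d$. A miss then has probability $e^{-\sqrt d/2}$. Changing the law of $\hat y'$ changes this probability by at most the total variation distance.

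(b) Condition on $x,y,a,\xi,\hat y'$ and $\theta_{j-1}$. By (2), a hit requires the angle to lie in an arc of length at most $Cd^{-1/4}/|y|$. Since $\mathbb E|y|^{-1}=\sqrt\pi$, this proves the claim for a scrambled layer.

In the other case, use $|f(z)+\omega z|\le d^{-1/2}$. A hit requires $\omega\theta_j\cdot x\bmod2\pi$ to lie in an arc of length at most $Cd^{-1/4}(1+|y|^{-1})$.

For uniform $\theta_j$, the variable $\omega\theta_j\cdot x$ has a unimodal density bounded by $C/\|x\|$. Comparing the periodized sum with an integral on each side of the mode bounds its density modulo $2\pi$ by $C(1+\|x\|^{-1})$. Multiplying by the arc length and averaging over the independent variables $x,y$ gives $Cd^{-1/4}$. ∎

## C Limitation

RELAY is synthetic. It shows how large the benefit of the penalty can be, but it does not show that this mechanism causes the reported benchmark gains. The upper bound concerns Algorithm 1 with the induced critic class, and its polynomial exponents are not optimized.

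Theorem 5.1 uses worst-case query errors. It does not cover arbitrary non-Gaussian losses, auxiliary heads that read the action, or methods that exploit individual samples, for example through batch reuse (Dandi et al., 2024). Our lower bounds for actual samples are Corollary 4.5, which concerns the specified run, and Theorem 5.3, which depends on Assumption 5.2.
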